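# The Computational Complexity of Necessary Circuits: A Sharp Threshold in the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Attempts to disable a behavior of a neural network often presuppose that a few neurons are indispensable to it. Adolfi, Vilas and Wareham formalized this idea as a *necessary circuit*, a set of neurons that meets every sufficient circuit, and proved that finding a smallest one is NP-hard. We determine how far this lower bound can be raised for multi-layer perceptrons with Boolean inputs, zero-ablation of hidden neurons, and exact faithfulness on all inputs. Fix rational $\alpha,\beta\in(0,1)$. Given a network with $N$ hidden neurons, we ask whether some $N^\alpha$ of them form a necessary circuit or every $N^\beta$ of them contain a sufficient circuit. We prove that (1) this problem is $\Pi_2^p$-complete if $\alpha+\beta\le1$ and $\Sigma_3^p$-complete if $\alpha+\beta>1$; (2) consequently, the necessary circuit problem is $\Sigma_3^p$-complete, and $\Sigma_3^p$-hard to approximate within $N^{1-\varepsilon}$; and (3) hardness holds with one hidden layer and polynomially bounded weights, even if the network just copies an input bit. We also settle their conjecture that global queries are harder than local ones for five queries. It fails for robustness and, unless the polynomial hierarchy collapses, holds for necessity, ablation, clamping and patching.

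## 1 Introduction

Inner interpretability tries to attribute the behavior of a network to its parts. A *sufficient circuit* shows that certain neurons can produce the behavior alone. It does not show that they are needed, since other neurons might do as well. Anyone who wants to remove a capability, or to claim that it resides somewhere, needs a set of neurons that no sufficient circuit avoids.

**Necessity and its known complexity.** Adolfi, Vilas and Wareham (2025; henceforth AVW) call such a set a *necessary circuit*. They show that minimizing it is NP-hard to approximate within any constant on networks with two hidden layers, and they list the problem as belonging to $\Sigma_2^p$. They also prove that local and global sufficient circuit queries are complete for different classes, and conjecture a similar separation for their other queries.

**Asking for less.** A coarse answer would often be enough. At one extreme, a vanishing fraction of the neurons is necessary. At the other, the behavior can be recovered from any vanishing fraction of a prescribed size. We ask how hard it is to tell these extremes apart, and we answer the question for every pair of exponents.

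### 1.1 Contributions

- We formalize the choice between localized and distributed behavior as a gap problem and classify it completely.
- We give a reduction that lets a polynomially small fraction of a single hidden layer, chosen by an adversary, store data and have it verified.
- We settle the local versus global conjecture for necessity, ablation, clamping, patching and robustness.

### 1.2 Overview of results

All results concern Boolean inputs and exact faithfulness. Sufficiency is defined by zero-ablation, and $N$ counts hidden neurons.

- The gap problem jumps from $\Pi_2^p$-complete to $\Sigma_3^p$-complete across the line $\alpha+\beta=1$ (Theorem 1).
- Global necessity is $\Sigma_3^p$-complete. Unless the polynomial hierarchy collapses, the trivial approximation factor $N$ cannot be improved to $N^{1-\varepsilon}$, even with a $\Sigma_2^p$ oracle (Corollary 2).
- The hard networks have one hidden layer and one negative output weight. At that depth the problem is in NP without the negative weight, and in P for a single input (Proposition 3).
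- Global ablation, clamping and patching are $\Sigma_2^p$-complete, while global robustness is coNP-complete (Theorem 4).

### 1.3 Related work

The strongest earlier bounds we know for necessary circuits are those of AVW. Hadad, Katz and Bassan (2026) relate circuits to blocking sets by hitting-set duality when faithfulness is monotone. Our results show how much complexity that assumption removes. Second-level completeness is known for network synthesis (Myrisiotis, 2026) and for blocking all solutions of many NP problems (Grüne and Wulf, 2025). Third-level completeness is known for exact recoverable robust optimization (Grüne and Wulf, 2024).

The use of dispersers for inapproximability in the polynomial hierarchy is due to Umans (1999) and was sharpened by Ta-Shma, Umans and Zuckerman (2007). We borrow their way of naming an assignment by a small set. The closest precedent for our threshold is VC dimension, which is $\Sigma_3^p$-hard to approximate below a factor of 2 but approximable in AM at that factor (Mossel and Umans, 2002). We also draw on coding for defective memories (Kuznetsov and Tsybakov, 1974), a standard Ramsey coloring of triples (see Conlon et al., 2014), and the duality between sums of ReLUs and zonotopes (see Froese et al., 2026).

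## 2 Localized and distributed mechanisms

An ablation experiment does not establish necessity. Removing a set $S$ may break a behavior that returns when further neurons are removed. The set is necessary only if no such repair exists. Table 1 shows what the two extreme cases offer an investigator.

**Table 1: Affordances of the two cases.**

| Case | Description / Explanation | Prediction / Control |
|---|---|---|
| Localized | Every circuit for the behavior uses one of a few neurons. | After these are ablated, no further ablation restores the behavior. |
| Distributed | Every large enough set of neurons contains a circuit for the behavior. | If enough neurons survive an ablation, further ablation restores the behavior. |

## 3 Necessity queries as computational problems

**Model architecture.** Let $\mathcal M$ be a multi-layer perceptron (MLP) with inputs $x\in\{0,1\}^d$, a set $H$ of $N$ hidden ReLU neurons, and one threshold output. For $C\subseteq H$, the network $\mathcal M_C$ sets the activations of $H\setminus C$ to zero. With one hidden layer and $\sigma(t)=\max(0,t)$,

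$$\mathcal M_C(x)=\mathbf 1\Big[b+\sum_{j\in C}a_jh_j(x)\ge0\Big],\qquad h_j(x)=\sigma(\langle w_j,x\rangle+b_j).$$

**Query variants.** A set $C\subseteq H$ is *sufficient* if $\mathcal M_C(x)=\mathcal M(x)$ for all $x$. A set $S\subseteq H$ is *necessary* if it meets every sufficient set. Let $\nu(\mathcal M)$ be the least size of a necessary set, or $\infty$ if there is none. These notions are *global*; their *local* versions concern one given input. Only hidden neurons are candidates, because otherwise the output neuron alone would always be necessary.

### 3.1 Complexity analyses

Hardness is under deterministic polynomial-time many-one reductions. A promise problem belongs to a class if some language in the class answers it correctly wherever the promise holds.

Our lower bounds for necessity use *plain* networks. These have one hidden layer and polynomially many inputs. Their weights and biases are integers bounded by a polynomial in $N$. One output weight is $-1$ and all others are $+1$. They compute $\mathcal M(x)=x_0$, where $x_0$ is a designated input bit.

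## 4 Results & Discussion: the complexity of global queries

Table 2 compares our results with the earlier ones. All proofs are in the Appendix.

**Table 2: Complexity by query.**

| Query | Local (AVW) | Global (AVW) | Global (this paper) |
|---|---|---|---|
| Necessary Circuit | NP-hard, in $\Sigma_2^p$ | NP-hard, listed in $\Sigma_2^p$ | $\Sigma_3^p$-complete |
| Its approximation | NP-hard within any constant | NP-hard within any constant | $\Sigma_3^p$-hard within $N^{1-\varepsilon}$ |
| Ablation, Clamping, Patching | NP-complete | NP-hard, in $\Sigma_2^p$ | $\Sigma_2^p$-complete |
| Robustness | coNP-complete | coNP-hard, in $\Pi_2^p$ | coNP-complete |

### 4.1 Necessary Circuit

**Problem 1. Bounded Global Necessary Circuit (BGNC)**
*Input:* An MLP $\mathcal M$ and an integer $k$.
*Output:* YES if $\nu(\mathcal M)\le k$, otherwise NO.

**Problem 2. Gap Necessary Circuit ($\mathrm{GapNC}_{\alpha,\beta}$)**
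*Input:* An MLP $\mathcal M$ with $N$ hidden neurons.
*Output:* YES if $\mathcal M$ is *localized*, meaning $\nu(\mathcal M)\le N^\alpha$. NO if $\mathcal M$ is *distributed*, meaning that every set of at least $N^\beta$ hidden neurons contains a sufficient set.

A distributed network has $\nu(\mathcal M)>N-N^\beta$. We take $N$ to exceed a constant depending on $\alpha$ and $\beta$, so the two cases are exclusive.

**Theorem 1.** *Fix rational $\alpha,\beta\in(0,1)$. Then $\mathrm{GapNC}_{\alpha,\beta}$ is $\Pi_2^p$-complete if $\alpha+\beta\le1$, and $\Sigma_3^p$-complete if $\alpha+\beta>1$. Membership holds at every depth, and hardness holds for plain networks.*

When $\alpha+\beta\le1$, the necessary set need not be located. If we cut the neurons into blocks, a small necessary set must miss some of them, so it is enough to search those for sufficient circuits. The theorem says that once this pigeonhole argument fails by a polynomial factor, the coarse question is as hard as the exact one.

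The difficulty in the proof is that the usual gadgets are unavailable. In a distributed network, any neurons assigned to check a clause might be among the $N-N^\beta$ that are removed. Our reduction therefore stores data in the *numbers* of neurons a circuit takes from pseudorandom cells. It encodes a computation on that data in the *relative positions* of a few of the circuit's neurons.

**Corollary 2.** *The following hold for MLPs, with hardness already for plain networks.*

1. *BGNC is $\Sigma_3^p$-complete.*
2. *Fix $\varepsilon\in(0,1)$. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with a $\Sigma_2^p$ oracle always returns a number between $\nu$ and $N^{1-\varepsilon}\nu+(1-\varepsilon)N$.*
3. *Deciding whether a given hidden neuron lies in every sufficient set is $\Pi_2^p$-complete.*

Problem 1 follows the definition in Section 4.5 of AVW. Their appendix uses a different global variant, in which $S$ must meet every circuit that is sufficient for *at least one* input. The $\Sigma_2^p$ bound in their table is correct for that variant. For Problem 1 it would collapse the hierarchy.

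**Proposition 3.** *For MLPs with one hidden layer, local necessary circuits can be minimized in polynomial time. If all output weights also have the same sign, BGNC is in NP.*

Thus one inhibitory neuron takes the problem from NP to $\Sigma_3^p$-completeness.

### 4.2 Circuit Ablation, Clamping, Patching and Robustness

We use the global definitions in AVW's appendix. *Ablation* asks for at most $k$ non-output neurons whose removal changes the output on every input and leaves an input-output path. *Clamping* asks for at most $k$ non-output neurons whose fixing to a given Boolean value changes the output on every input. *Patching* asks for at most $k$ hidden neurons that, held at their activations on a given input $y$, force the output $\mathcal M(y)$ on every input. *Robustness* asks whether every removal of at most $k$ neurons from a given set preserves the output on every input.

**Theorem 4.** *Global Circuit Ablation, Clamping and Patching are $\Sigma_2^p$-complete, already with one hidden layer. Global Circuit Robustness is coNP-complete.*

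These proofs are short. With Corollary 2 they confirm the conjectured separation for four queries, provided the hierarchy does not collapse. They refute it for robustness, whose local and global versions are polynomial-time equivalent.

## 5 Implications, limitations, and future directions

AVW suggest passing hard circuit queries to general-purpose solvers. For global necessity, polynomially many calls to an ideal solver for two-quantifier formulas cannot give even a rough estimate, unless the hierarchy collapses. Knowing the function that the network computes does not help either, since our networks copy a bit. Several questions remain.

**(i) Tighten the parameters.** Our approximation factor is measured in hidden neurons. The number of inputs and the weights are polynomials in $N$ of large degree. We do not know whether Theorem 1 holds with $O(N)$ inputs or constant weights.

**(ii) Relax faithfulness.** Our bounds are worst-case and use exact agreement on all Boolean inputs. They do not cover agreement on most inputs, or networks produced by training.

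**(iii) Examine the critical window.** We locate the transition where the product of the two sizes lies between $N$ and $N^{1+\varepsilon}$. Its position at a finer scale is open.

# Appendix: Definitions, Theorems and Proofs

## A Preliminaries

We write $[v]=\{1,\dots,v\}$. Logarithms have base 2.

### A.1 Computational problems of known complexity

Deciding $\forall z\exists z'\,\varphi$ is $\Pi_2^p$-complete, and deciding $\exists y\forall z\exists z'\,\varphi$ is $\Sigma_3^p$-complete (Stockmeyer, 1976). By padding, we assume that each variable block has $n$ bits, that the formula $\varphi$ has size at most $n$, and that $n$ is a sufficiently large power of two.

*Minimum DNF Tautology* asks whether at most $k$ terms of a given DNF tautology already form a tautology. It is $\Sigma_2^p$-complete (Schaefer and Umans, 2002, Problem L7).

### A.2 Extractors

We use the strong extractors of Guruswami, Umans and Vadhan (2009) in the following form.

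**Fact 1.** *For every $\gamma>0$ there is an integer $c\ge1$ with this property. Fix $\eta\in(0,1)$. For all sufficiently large $k\le n$ and all $k'\le(1-\gamma)k$, one can construct in polynomial time at most $(n/\eta)^c$ maps $E_t:\{0,1\}^n\to\{0,1\}^{k'}$, each computed by at most $(n/\eta)^c$ Boolean gates. For $X$ uniform on any set of at least $2^k$ strings, the total variation distance of $E_t(X)$ from uniform is at most $\eta$ on average over the seed $t$.*

This has two consequences.

- **(E1)** For each such $X$, some seed gives distance at most $\eta$.
- **(E2)** If $Y\subseteq\{0,1\}^{k'}$ has density greater than $\eta$, fewer than $2^k$ strings $y$ satisfy $E_t(y)\notin Y$ for all $t$. Otherwise, taking $X$ uniform on those strings would contradict Fact 1.

### A.3 Count polynomials

Let $V=[v]$. A *count test* is a function $P\mapsto\mathbf 1[\,|P\cap X|=c\,]$ on subsets $P\subseteq V$, where $X\subseteq V$ and $0\le c\le v$. A *count polynomial* is an explicitly listed integer combination of products of count tests. It is *small* if each product has $O(1)$ factors, and the coefficients and the number of products are bounded by $v^{O(1)}$. These constants may depend on $\alpha$ and $\beta$, but not on the instance.

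Small count polynomials are closed under polynomial-size sums, under products of $O(1)$ factors, and under replacing $P$ by $P\setminus[a]$. Any polynomially bounded integer function of $O(1)$ counts $|P\cap X_i|$ is small, as one sees by listing all values of the counts.

## B Necessary Circuit Problem

### B.1 Membership

BGNC, and hence $\mathrm{GapNC}_{\alpha,\beta}$, is in $\Sigma_3^p$ by the formula

$$\exists S\subseteq H\ (|S|\le k)\quad\forall C\subseteq H\setminus S\quad\exists x:\ \mathcal M_C(x)\ne\mathcal M(x).$$

Suppose $\alpha+\beta\le1$. Form as many disjoint blocks of $\lceil N^\beta/2\rceil$ hidden neurons as possible. Their number is $(2-o(1))N^{1-\beta}\ge N^\alpha+2$. Accept if the union of some two blocks contains no sufficient set. This is a polynomial-size disjunction of $\Pi_2^p$ conditions, so it is in $\Pi_2^p$.

A localized network is accepted, because its necessary set misses two blocks. A distributed network is rejected, because any two blocks contain at least $N^\beta$ neurons.

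### B.2 From count polynomials to networks

We first build a network whose sufficient sets are the large sets that contain no forbidden pattern.

**Lemma 1.** *Let $\Phi\ge0$ be a small count polynomial on $V=[v]$. Let $w\ge1$ and $R$ be integers with $w^2<R\le v$, and put $p=R-w$. One can construct in polynomial time a plain network with hidden layer $V\cup\{\rho\}$ in which a set $C\subseteq V$ is sufficient if and only if*

- *$|C|\ge R$, and*
- *no $P\subseteq C$ has $|P|=p$ and $\Phi(P)=0$.*

*Proof.* **Expressing $-\Phi$ as a maximum.** Let $s\in\{0,1\}^V$ be the indicator vector of $P$. A product of $\delta$ tests $\mathbf 1[|P\cap X_i|=c_i]$ equals $\mathbf 1[L=c]$, where

$$L=\sum_i(v+1)^{i-1}|P\cap X_i|=\sum_jL_js_j,\qquad c=\sum_i(v+1)^{i-1}c_i.$$

Each $L_j$ is nonnegative, and $0\le L\le L_{\max}:=(v+1)^\delta$.

Suppose this product has coefficient $\gamma$ in $\Phi$. Put $\psi(t)=|\gamma|t^2-\gamma\mathbf 1[t=c]$. Its second differences $\Delta_\tau=\psi(\tau+1)-2\psi(\tau)+\psi(\tau-1)$ are nonnegative. We have $-\gamma\mathbf 1[L=c]=\psi(L)-|\gamma|L^2$, where

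$$\psi(L)=\psi(0)+(\psi(1)-\psi(0))L+\sum_{\tau=1}^{L_{\max}}\Delta_\tau\,\sigma(L-\tau),$$

$$-L^2=\sum_{j,k}L_jL_k\big(\sigma(s_j-s_k)-s_j\big).$$

Every ReLU here has a nonnegative coefficient, which can be moved inside it. Summing over the products gives $-\Phi=A_0(s)+\sum_{i\ge1}\sigma(A_i(s))$ for polynomially many affine forms $A_i$ with polynomially bounded integer coefficients.

Multiply by $p$. When $|P|=p$, each constant term $pA_i(0)$ equals $A_i(0)\sum_js_j$, so $pA_i(s)=\sum_j\omega_{ij}s_j$ for integers $\omega_{ij}$. Introduce input bits $x'_i$ and let $e_j(x')=\omega_{0j}+\sum_{i\ge1}\omega_{ij}x'_i$. Since $\sigma(t)=\max_{x'\in\{0,1\}}x't$,

$$\max_{x'}\sum_{j\in P}e_j(x')=-p\,\Phi(P)\qquad\text{whenever }|P|=p.\tag{1}$$

Put $\Lambda=1+\sum_{i\ge0}\sum_j|\omega_{ij}|$. Then $\sum_j|e_j(x')|<\Lambda$ for all $x'$.

**Measuring size.** Introduce input bits $x_{jk}$ for $j,k\in V$, and let $D_j=\sum_k(1+x_{jk}-x_{kj})$. Contributions of the form $x_{jk}-x_{kj}$ cancel within $P$, so

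$$|P|^2\ \le\ \sum_{j\in P}D_j\ \le\ 2v|P|-|P|^2.\tag{2}$$

The input $x_{jk}=\mathbf 1[j\in P]$ attains the upper bound. The input $x_{jk}=\mathbf 1[j\notin P]$ gives $D_j=|P|$ for every $j\in P$.

**The network.** It has three layers.

1. **Input layer:** the bits $x_0$, $x'_i$ and $x_{jk}$.
2. **Hidden layer:** each $j\in V$ has activation
$$h_j=\sigma\Big(\Lambda\big(D_j-2(v-p)(1-x_0)-(2w-1)x_0\big)+e_j(x')\Big),$$
and $\rho$ has activation $\sigma\big(\Lambda(2v^2+1)(1-x_0)\big)$.
3. **Output layer:** weight $+1$ from each $j\in V$, weight $-1$ from $\rho$, and bias $-\Lambda p^2$.

Fix $C\subseteq V$ and write $F=\sum_{j\in C}h_j$. Then $\mathcal M_C$ outputs 1 exactly when $F\ge\Lambda p^2$.

*Inputs with $x_0=1$.* If $|C|\ge R$, apply the lower bound in (2) to an $R$-element subset of $C$. On every such input,

$$F>\Lambda\big(R(R-2w+1)-1\big)=\Lambda(p^2+R-w^2-1)\ge\Lambda p^2.$$

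If $|C|<R$, extend $C$ to a set of size $R-1$ and choose an input with $D_j=R-1$ on that set. Since $R\ge w^2+1\ge2w$, this input gives

$$F<\Lambda\big((R-1)(R-2w)+1\big)\le\Lambda(p^2-w^2+1)\le\Lambda p^2.$$

So $\mathcal M_C$ outputs 1 on all inputs with $x_0=1$ exactly when $|C|\ge R$.

*Inputs with $x_0=0$.* A sum of ReLUs equals the largest sum of a subset of their arguments. The bits $x_{jk}$ and $x'_i$ can be chosen independently, so (2) gives

$$\max_xF=\max_{P\subseteq C}\Big(\Lambda p^2-\Lambda(|P|-p)^2+\max_{x'}\sum_{j\in P}e_j(x')\Big).$$

Sets with $|P|\ne p$ give less than $\Lambda p^2$. By (1), sets with $|P|=p$ give $\Lambda p^2-p\Phi(P)$. So $\mathcal M_C$ outputs 0 on all inputs with $x_0=0$ exactly when no $p$-element subset of $C$ is a zero of $\Phi$.

Finally, consider the full network. When $x_0=1$, the neuron $\rho$ is silent and $|V|\ge R$, so the output is 1. When $x_0=0$, its activation exceeds $\sum_{j\in V}h_j$, so the output is 0. Hence $\mathcal M(x)=x_0$, and the lemma follows. ∎

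### B.3 Using a circuit as its own workspace

Let $v\ge n$ be powers of two and let $\mu$ be a constant. A *table* is a family $(f_a)_{a\in[n]^\mu}$ of small count polynomials with values in $\{0,\dots,v\}$.

A *verifier* is an acyclic network of guess bits, Boolean gates of fan-in at most two, and query gates. When it is run on $T\subseteq V$, a query gate receives an index $a$ and returns $f_a(T)$, both in binary. The verifier *accepts* $T$ if some guess makes its output 1. Its *size* is its number of wires.

**Lemma 2.** *Take a table and a verifier of size at most $q$, with $n$ sufficiently large. Put $w_0=qn^2(\log v+4)$ and suppose $w_0^2<R\le v$. One can construct in polynomial time a plain network with hidden layer $V\cup\{\rho\}$ such that, for every $C\subseteq V$:*

- *(a) if the verifier accepts every subset of $C$, then $C$ is not sufficient;*
- *(b) if $|C|=R$ and the verifier rejects every $T\subseteq C$ with $|C\setminus T|=w_0$, then $C$ is sufficient.*

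*Proof.* **Storing a bit in an arbitrary set.** Give a triple of integers $a<b<c$ color 0 if $b-a\le c-b$, and color 1 otherwise. Put $\lambda=\log v+4$. We claim that any numbers $a_1<\dots<a_\lambda$ in $[v]$ contain triples of both colors.

If all triples had color 0, then $a_{i+1}-a_1\ge2(a_i-a_1)$ for $1<i<\lambda$. If all had color 1, then $a_\lambda-a_{i-1}>2(a_\lambda-a_i)$ for $1<i<\lambda$. Either way $a_\lambda-a_1\ge2^{\lambda-2}>v$, which is impossible.

**Describing a computation.** For every query gate, digit position $i\in[\mu]$ and value $c\in[n]$, add gates that compute a bit $o_{i,c}$ saying whether digit $i$ of the queried index is $c$. This takes $O(n\log n)$ gates per query. A computation is then described by $\ell=qn^2$ bits, after padding. A 3-CNF over these bits expresses that every Boolean gate is evaluated correctly and that the output is 1.

Put $w=\ell(\lambda-3)$ and $p=R-w=R-w_0+3\ell$. Given a $p$-element set $P$, split its $3\ell$ smallest elements into $\ell$ consecutive triples. Read their colors as the $\ell$ computation bits. Let $P^+$ be the rest of $P$.

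The indicator that $a$ is the $i$-th smallest element of $P$ is

$$I_{i,a}=\mathbf 1[|P\cap[a]|=i]\cdot\mathbf 1[|P\cap\{a\}|=1].$$

The $i$-th computation bit is $\sum I_{3i-2,a}I_{3i-1,b}I_{3i,c}$, summed over the triples $(a,b,c)$ of color 1. Also $f_a(P^+)=\sum_bI_{3\ell,b}\,f_a(P\setminus[b])$. Both are small count polynomials. Therefore so is

$$\Phi=\sum_{\text{clauses}}\ \prod_{\text{literals }\xi}(1-\xi)\ +\sum_{\text{queries}}\Big(\sum_{a\in[n]^\mu}f_a(P^+)\prod_{i=1}^{\mu}o_{i,a_i}-\sum_{k=0}^{\log v}2^k\,\mathrm{ans}_k\Big)^2,$$

where the $\mathrm{ans}_k$ are the output bits of the query.

We have $\Phi\ge0$. For $|P|=p$, the equality $\Phi(P)=0$ holds exactly when the colors describe an accepting computation on $P^+$. Apply Lemma 1, which is allowed because $1\le w\le w_0$.

(a) By Lemma 1 we may assume $|C|\ge R$. Take $R$ elements of $C$. Split the smallest $w_0=\ell\lambda$ of them into $\ell$ consecutive blocks of size $\lambda$, and call the remainder $T$. Fix an accepting computation on $T$. From block $i$, choose a triple whose color is the $i$-th bit of that computation. These triples together with $T$ form a $p$-element zero of $\Phi$ inside $C$.

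(b) A $p$-element zero $P\subseteq C$ would give an accepted set $P^+\subseteq C$ of size $R-w_0$. By hypothesis there is none, so $C$ is sufficient. ∎

### B.4 Hardness above the threshold

Assume $\alpha+\beta>1$. We reduce from $\exists y\forall z\exists z'\,\varphi(y,z,z')$. A small set of neurons will name $y$. A sufficient circuit will have to store a reply $z$ to every $y$ whose name it misses.

**Parameters.** Choose positive integers $g$ and $u$ with

$$g(1-\alpha)+1<u<g\beta-4.\tag{3}$$

They exist because this interval has length $g(\alpha+\beta-1)-5$. Note that $u+4<g$. Let $c$ be the constant of Fact 1 for $\gamma=1/g$, and set

$$\kappa=2c+1,\quad Z=n^{\kappa+5},\quad v=Z^g,\quad U=Z^u,\quad K=Z^{u+1},\quad J=Z^{u+2}.$$

Choose a constant $m\ge2$ such that $m+1$ is a power of two and $n^m>J$. Finally, set

$$w_0=n^{\kappa+2}(\log v+4),\qquad W=w_0+1,\qquad R=JmWn.$$

For large $n$ we have $mWn\le Z$. Hence $w_0^2<Z^2\le R\le JZ\le v$. The network will have $N=v+1$ hidden neurons.

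**Cells.** Call the elements of $[J]$ *slots*, and divide them into $U$ equal *regions*. Apply Fact 1 to $V=[v]$ with $2^k=Z^{u+4}$ and $\eta=1/(8(m+1))$. We obtain maps

$$\pi_t:V\to[J]\times\{0,\dots,m\}.$$

The output length is allowed because $J(m+1)\le Z^{u+3}$ and $u+3\le(1-1/g)(u+4)$. There are at most $(\log v/\eta)^c\le n$ seeds $t$.

For each seed, slot $s$ has the *cells* $V_{t,s,i}=\pi_t^{-1}(s,i)$, for $0\le i\le m$. Let $V_t^r$ be the union of the cells of all slots in region $r$. Call $r$ *light for $t$* if $|V_t^r|\le4v/U$. For each $t$, at least $3U/4$ regions are light.

**Names.** Apply Fact 1 to $\{0,1\}^n$ with $2^k=K$ and error $1/4$, obtaining maps into $[U]$. The output length is allowed because $u\le(1-1/g)(u+1)$. Let $\Gamma(y)\subseteq[U]$ be the set of images of $y$ under these maps. Define

$$S_y=\bigcup_t\ \bigcup_{r\in\Gamma(y)\text{ light for }t}V_t^r.$$

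By (3),

$$|S_y|+1\le n(4n)^c\cdot4Z^{g-u}+1\le Z^{g-u+1}\le N^\alpha.\tag{4}$$

**Memory.** Given $T\subseteq V$ and a seed $t$, define the *value* of slot $s$ to be

$$\sum_{i=1}^mn^{i-1}\Big(\big\lfloor|T\cap V_{t,s,i}|/W\big\rfloor\bmod n\Big).$$

Cell 0 is not read and will serve as padding. Let $B_t(T)$ be the string of length $2nK$ whose bit $a\in[2nK]$ is 1 exactly when some slot has value $a$.

View this string as $K$ records, each with an $n$-bit key and an $n$-bit reply. A *lookup* of $y$ runs binary search on the keys. It returns the reply found, or $0^n$ if the search fails. On any string, sorted or not, it reads $O(n\log n)$ bits and returns some reply.

**Verifier.** The table has two kinds of entries, indexed by $O(1)$ base-$n$ digits. Unused entries are zero.

- For each $(t,r)$, the count $|T\cap V_t^r|$ if $r$ is light for $t$, and zero otherwise.
- For each $(t,a)$, the number of slots with value $a$ under seed $t$.

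Each entry is a sum of functions of at most $m$ counts, so it is a small count polynomial. The verifier guesses $y$ and performs two checks.

1. It computes $\Gamma(y)$ and checks that $T\cap S_y=\varnothing$.
2. For every seed $t$, it looks up $y$ in $B_t(T)$ to obtain $z_t$. It then guesses $z'_t$ and checks $\varphi(y,z_t,z'_t)$.

Computing $\Gamma(y)$ takes $O(n^{2c})$ gates. The rest of the first check takes $O(n^{c+1}\log n)$ wires, and the second check takes $n^2(\log n)^{O(1)}$. For large $n$, the size is therefore at most $n^\kappa$.

Let $\mathcal M$ be the network given by Lemma 2 with $q=n^\kappa$. It is constructed in polynomial time. We show that $\mathcal M$ is localized if the formula is true and distributed if it is false.

**True ⇒ localized.** Choose $y$ such that $\forall z\exists z'\,\varphi(y,z,z')$. With this guess, every $T\subseteq V\setminus S_y$ passes both checks, whatever its memory strings contain. By Lemma 2(a), no subset of $V\setminus S_y$ is sufficient. Hence $S_y\cup\{\rho\}$ is necessary, and (4) bounds its size.

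**False ⇒ distributed.** For every $y$, fix a reply $z(y)$ such that $\varphi(y,z(y),z')$ is false for all $z'$. Take any set of at least $N^\beta$ hidden neurons and discard $\rho$. By (3), what remains is a set $A\subseteq V$ with $|A|\ge Z^{u+4}$. We find a sufficient set inside $A$.

*Choosing a seed.* By (E1), some $\pi_t$ maps the uniform distribution on $A$ to within $\eta$ of uniform. Fix this $t$. Call a cell *poor* if it contains fewer than $|A|/(2J(m+1))$ elements of $A$, which is half the average. At most a $2\eta$ fraction of the cells are poor, so there are at most $J/4$ poor cells.

Call a slot *rich* if it has no poor cell. At least $3J/4$ slots are rich. Each cell of a rich slot contains at least $Z^2/(2(m+1))\ge2mWn$ elements of $A$.

*Choosing what to store.* At least $3U/4$ regions contain a rich slot. So the set $Y$ of regions that contain a rich slot and are light for $t$ has size at least $U/2$. Call $y$ *exceptional* if $\Gamma(y)\cap Y=\varnothing$. By (E2), fewer than $K$ strings are exceptional.

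Let $B$ be a sorted list of $K$ records $(y,z(y))$ that includes every exceptional $y$. As a string, $B$ has at most $2nK\le3J/4$ ones. Assign the positions of these ones to distinct rich slots as target values. Give all other rich slots target value 0. Every target is less than $n^m$.

*Building the circuit.* Suppose a rich slot has a target with base-$n$ digits $d_1,\dots,d_m$, least significant first. From its cell $i$, select $d_iW+w_0<Wn$ elements of $A$. Over all rich slots, this selects at most $R$ elements. Complete the selection to a set $C\subseteq A$ of size exactly $R$, using the cells numbered 0 in rich slots. These hold at least $(3J/4)\cdot2mWn\ge R$ elements of $A$.

*Checking the circuit.* Let $T\subseteq C$ with $|C\setminus T|=w_0$. A cell that held $d_iW+w_0$ selected elements now holds between $d_iW$ and $d_iW+W-1$. So every rich slot has its target value. All other slots have value 0, and therefore $B_t(T)=B$. Moreover, $T$ meets a cell of every rich slot, since each such slot held at least $mw_0>w_0$ elements of $C$.

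Now consider any guess $y$. If $y$ is not exceptional, then $S_y$ contains all the cells of some rich slot, and the first check fails. If $y$ is exceptional, the lookup for seed $t$ returns $z(y)$, and the second check fails. The verifier thus rejects every such $T$. By Lemma 2(b), $C$ is sufficient.

This proves $\Sigma_3^p$-hardness when $\alpha+\beta>1$.

### B.5 Hardness at and below the threshold

Let $\alpha,\beta\in(0,1)$ be arbitrary. We reduce from $\forall z\exists z'\,\varphi$, regarding $\varphi$ as independent of $y$. Use the construction of B.4 with $u=0$ and an integer $g>4/\beta$ in place of (3). Omit $\Gamma$ and the first check, and fix $y=0^n$ in the verifier.

If the formula is true, every $T\subseteq V$ is accepted. By Lemma 2(a), $\{\rho\}$ is necessary.

If the formula is false, we still have $N^\beta-1\ge Z^4$. The argument of B.4 then applies with $0^n$ as the only exceptional string, so the network is distributed.

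This proves $\Pi_2^p$-hardness. Together with B.1 and B.4, it proves Theorem 1. ∎

### B.6 Consequences and easier cases

*Proof of Corollary 2.* For part 1, combine B.1 and B.4 with $k=\lfloor N^\alpha\rfloor$.

For part 2, we may decrease $\varepsilon$ to make it rational. Take $\alpha=\varepsilon/2$ and $\beta=1-\varepsilon/4$. On a large localized network, the returned number is at most $N^{1-\varepsilon/2}+(1-\varepsilon)N<N-N^\beta$. On a distributed network, it exceeds $N-N^\beta$. The algorithm would therefore give $\Sigma_3^p\subseteq\mathrm P^{\Sigma_2^p}$, which collapses the hierarchy.

For part 3, membership follows from the formula in B.1 with $S$ fixed. Hardness follows from B.5 by asking about $\rho$. ∎

*Proof of Proposition 3.* Fix an input $x$ and put $c_j=a_jh_j(x)$. If $\mathcal M(x)=1$, a set $S$ is locally necessary exactly when $b+\sum_{j\notin S}\max(c_j,0)<0$. If $\mathcal M(x)=0$, the condition is $b+\sum_{j\notin S}\min(c_j,0)\ge0$. In either case, sorting the $c_j$ gives a smallest $S$ or shows that none exists.

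Now suppose all $a_j$ have the same sign. For $C\subseteq C'$, the value $\mathcal M_{C'}(x)$ lies between $\mathcal M_C(x)$ and $\mathcal M(x)$. So supersets of sufficient sets are sufficient. Hence $S$ is necessary exactly when $H\setminus S$ errs on some input, and $S$ together with that input is an NP certificate. ∎

## C Circuit Ablation, Clamping, Patching and Robustness Problems

*Proof of Theorem 4.* The first three problems have the form $\exists S\,\forall x$, so they are in $\Sigma_2^p$.

For hardness, take an instance of Minimum DNF Tautology with terms $T_i$ over $x_1,\dots,x_d$ and budget $k$. Add an input bit $x_0$ and put $t_i=x_0\wedge T_i$. Any conjunction of literals is computed by one ReLU.

**Ablation and clamping.** Use output bias $1/2$, budget $k+2$, and the following hidden neurons:

- two copies of each $t_i$, with output weights $+1$ and $-1$;
- one neuron $\neg x_0$, with output weight $-1$;
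- two copies of $o=\neg x_0\wedge x_1\wedge\dots\wedge x_d$, with output weights $+2$ and $-1$.

The network outputs 1 when $x_0=1$, and outputs $o$ when $x_0=0$.

⇒: Given at most $k$ terms that form a tautology, remove their positive copies. Also remove $\neg x_0$ and the positive copy of $o$. The output becomes 0 when $x_0=1$ and $\neg o$ when $x_0=0$, so it changes on every input.

⇐: The function $\neg\mathcal M$ depends on every input bit, so a solution removes no input neuron. Changing the output at $x_0=0$, $o=0$ requires removing $\neg x_0$. Changing it at $o=1$ requires removing the positive copy of $o$. Changing it at an input with $x_0=1$ requires removing the positive copy of a term that is true there. So at most $k$ terms cover all assignments.

Clamping to 0 has the same effect as removal, so the reduction also applies to clamping.

**Patching.** Use output bias $k+1/2$ and budget $k$. Include two copies of each $t_i$, with output weights $\pm(k+1)$, and $k+1$ copies of $\neg x_0$, each with output weight $-1$. Patch from the all-zero input, on which the output is 0.

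When $x_0=0$, patching changes nothing and the output is 0. When $x_0=1$, patched copies of $\neg x_0$ lower the output's argument by at most $k$. So output 0 requires a patched positive copy of a true term. Conversely, patching just the positive copies of a set of terms that form a tautology gives output 0 everywhere. A solution therefore exists exactly when at most $k$ terms form a tautology.

**Robustness.** A set of removed neurons, together with one input on which the output changes, certifies a NO instance. So the problem is in coNP. AVW prove that it is coNP-hard. ∎
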